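\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{natbib}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\native}{P_0}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Control Variates and Likelihood Ratios Match, up to Constants, Every KL-Budgeted Linear Unbiased Method under Worst-Case Reweighting}
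\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control variates and importance sampling can be combined in a single estimator. We ask whether any other variance-reduction method can do substantially better, when a method is judged by its worst error over bounded reweightings of the input distribution. Consider any linear unbiased method that evaluates the simulation output in $n$ scenarios, whose joint law may be tailored to the reweighting within a Kullback--Leibler budget $\rho$. Put $m=(\sqrt n+\sqrt{2\rho})^2$. We prove that there exist one importance-sampling density and $O(m)$ controls that, with optimal coefficients and $\lceil m\rceil$ independent replications, match the worst-case variance of the method up to a constant factor for every output function at once. The factor can be brought arbitrarily close to $\pi/2$, and no smaller universal factor is possible. The coefficients can be fitted with $O(m)$ further evaluations. We then allow adaptive, nonlinear and biased competitors with budget $\rho=O(n)$. On the unit ball of any function space of type~2, including any Hilbert space, the minimax error is $n^{-1/2}$ times an $L^1$ Kolmogorov width, up to constant factors in the error and in $n$, and the combined estimator attains it. Only evaluations of the output are charged, and the density and controls come from an existence argument.
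\end{abstract}
\par\smallskip
\noindent\textbf{Abbreviations:} CV, control variates; LR, likelihood ratio; CVLR, control variates likelihood ratio; KL, Kullback--Leibler; RKHS, reproducing kernel Hilbert space.

\section{Introduction}\label{sec:intro}

A simulation model consists of a native law $\native$ on a space $\X$ of scenarios and an output function $Y:\X\to\R$ that is costly to evaluate. The quantities to be estimated have the form
\begin{equation}\label{theta}
\theta_h(Y)=\int_{\X} h(x)Y(x)\,\native(dx),\qquad |h|\le 1,
\end{equation}
where the \emph{reweighting} $h$ is known. The choice $h\equiv1$ gives the ordinary mean. An indicator $h$ restricts the mean to an event, and a rescaled likelihood ratio gives the mean under a perturbed input model.

Two classical devices reduce variance. One subtracts from $Y$ a function $g$ from a finite-dimensional space $V$ of controls whose integrals are known. The other samples from $Q(dx)=q(x)\native(dx)$ and corrects by the likelihood ratio. Together they give the unbiased one-sample estimator
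\begin{equation}\label{cvlr}
\theta_h(g)+\frac{h(X)\,\bigl(Y(X)-g(X)\bigr)}{q(X)},\qquad X\sim Q. \tag{CVLR}
\end{equation}
This is a CVLR estimator in the sense of \citet{hp26}, for the integrand $hY$ and the mean-zero control $hg-\theta_h(g)q$. With the best $g\in V$, its variance is, for every $h$, at most
\begin{equation}\label{M}
M_{V,q}(Y):=\inf_{g\in V}\int\frac{(Y-g)^2}{q}\,d\native .
\end{equation}

\citet{hp26} optimize within the CVLR class and compare the optimum with pure CV and pure LR. This leaves open how the class compares with everything outside it. Stratification, Latin hypercubes, randomized quasi-Monte Carlo, determinantal sampling and kernel quadrature use dependent scenarios or elaborate weights, and none of them looks like~\eqref{cvlr}. Is there a source of variance reduction that controls and likelihood ratios cannot reproduce?

For one fixed target there is. Let $\native$ be uniform on $[-1,1]$. An antithetic pair $(X,-X)$ estimates the mean of every odd function exactly, and no finite list of controls does that. However, this gain depends on an exact symmetry of the target, and it is lost when $h$ is the indicator of $[0,1]$. We therefore judge a method, separately for each output $Y$, by
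\begin{equation}\label{sigma}
\sigma^2(Y):=\sup_{|h|\le1}\var\bigl(\hat\theta_h(Y)\bigr).
\end{equation}
The method is told $h$ in advance. It may tailor its weights to $h$ without restriction, and it may tailor the joint law of its $n$ scenarios to $h$ within a KL budget $\rho$. Up to constants, the supremum may instead be taken over input laws within a factor two of $\native$ (Remark~\ref{rem:laws}). The \emph{effective budget} of the method is
\begin{equation}\label{m}
m:=\bigl(\sqrt n+\sqrt{2\rho}\bigr)^2 .
\end{equation}
It equals $n$ when the scenarios are chosen without regard to $h$.

Under this criterion, linear unbiased methods have no third source of variance reduction beyond constant factors. We make four contributions.
\begin{enumerate}
\item For every linear unbiased method with effective budget $m$ and every $\delta\in(0,1)$, there is one pair $(V,q)$ such that
\[
\dim V\le\frac{\pi m}{2\delta^3}
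\qquad\text{and}\qquad
\frac{M_{V,q}(Y)}{m}\le\frac{\pi}{2(1-\delta)^3}\,\sigma^2(Y)\quad\text{for every }Y
\]
(Theorem~\ref{thm:main}). No smoothness of $Y$, independence of the scenarios, or positivity or boundedness of the weights is assumed. The constant $\pi/2$ is best possible, and so is the order of $m$ in $n$ and $\rho$ (Proposition~\ref{prop:sharp}).
\item The coefficients need not be known. A two-stage CVLR estimator with at most $115m$ evaluations is unbiased and has variance at most $\sigma^2(Y)$ for every $Y$ and $h$ (Corollary~\ref{cor:two}).
\item On the unit ball of a function space with type~2 constant $T$, every method with effective budget $m$, even an adaptive, nonlinear and biased one, has worst-case error at least $\kappa_{\lfloor4000m\rfloor}/(240T\sqrt m)$. Here $\kappa_d$ is the Kolmogorov $d$-width of the ball in $L^1(\native)$. Two-stage CVLR achieves error $4T\kappa_d/\sqrt d$ with $1000d$ evaluations (Theorem~\ref{thm:minimax}). This covers every RKHS of integrable functions, with $T=1$, under every native law.
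\item These results rest on a criterion for the existence of one pair $(V,q)$ that serves a whole class of outputs (Theorem~\ref{thm:design}). It handles the choice of the control space, which, unlike the choice of coefficients, is not a convex problem.
\end{enumerate}
Our cost model charges only evaluations of $Y$. The integrals $\theta_h(g)$ for $g\in V$ and draws from known laws are free, just as the design of the competing method is free. We make no claim that $(V,q)$ can be computed efficiently.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:linear} proves the comparison with linear unbiased methods and its sharpness. Section~\ref{sec:two} gives the two-stage estimator and the comparison with adaptive methods. Section~\ref{sec:ill} presents one family of problems in which the change of measure cannot improve the convergence rate, and one in which CVLR has a better rate than either of its parts.

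\section{Literature}\label{sec:lit}

\citet{oz00} and \citet{ho14} combine control variates with mixture importance sampling. \citet{hp26} optimize the coefficients and a nonparametric sampling law jointly, for given controls and a given output, under a KL penalty or a KL budget. We take from them both the class of estimators and the idea of a KL budget, which we impose on the competitor. \citet{bm26} characterize optimal sampling densities for several expectations at once. All of these works optimize within a prescribed family of estimators.

Comparisons with all methods belong to information-based complexity. Going back to \citet{bak59}, control variates are known to be order optimal on classical smoothness classes, with lower bounds built from functions of disjoint support; see the survey of \citet{nov16}. For an RKHS embedded in $L^1$, \citet{hin10} used the little Grothendieck theorem to obtain one importance-sampling density with error at most $\sqrt{\pi/(2n)}$ times the norm of the embedding. \citet{nw11} proved that the exponent of $n$ is sharp for tensor products of decomposable kernels. \citet{kri19} bounded the error of fitted control variates in terms of $L^2$ approximation numbers, and noted that this bound is not always optimal for a single integral. These results concern the worst case over a class of outputs. Theorem~\ref{thm:main} instead compares methods output by output, and Theorem~\ref{thm:minimax} gives two-sided bounds without structural assumptions on the kernel. The price is the supremum over $h$ and the KL budget.

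A supremum over weight functions is customary in kernel quadrature \citep{bac17,bbc20}. There the worst output is chosen after the nodes are drawn, so the Monte Carlo factor $n^{-1/2}$ is absent. \citet{ull26} studies deterministic integration against the worst measure, using a count of node sets that plays a role similar to our KL budget. Gaussian priors were used for randomized lower bounds by \citet{hei92}, and \citet{knu24} relate randomized errors to widths for general linear problems. Adaptivity can improve the rate of mean estimation on mixed-norm classes \citep{hei24}, so some hypothesis on the class is needed for a nonadaptive estimator to be minimax.

Survey sampling has related optimality results for the difference estimator with unequal probabilities. These hold under a superpopulation model with independent outcomes \citep{gj65}, and in the minimax sense when each outcome lies in its own interval \citep{al26}. In both cases the model supplies the control, whereas we must extract the controls from an arbitrary competing method.

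Our proofs borrow several ideas. Theorem~\ref{thm:design} is a change-of-density theorem in the tradition of \citet{mau74}, taken modulo a subspace of controlled dimension. Lemma~\ref{lem:lewis} is a constrained form of the determinant argument of \citet{lew78}. Signs of Gaussian linear forms, and the Gaussian example behind the constant $\pi/2$, come from the little Grothendieck theorem; see \citet{pis12}. Lemma~\ref{lem:info} is a selection-bias bound of the kind developed by \citet{rz16}. The least-squares pilot is due to \citet{cd24}.

\section{CVLR versus Linear Unbiased Methods}\label{sec:linear}

\subsection{Methods, KL Budgets and Designs}

Throughout, $\X$ is a standard Borel space and $\mY$ is a linear space of $\native$-integrable functions defined at every point of $\X$. Integrals with no stated measure are with respect to $\native$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the norm of $L^1(\native)$.

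A \emph{method with $n\ge1$ evaluations} receives $h$ and a random seed $\omega$. For $i=1,\dots,n$ it chooses $X_i$ as a function of $h$, $\omega$ and $Y(X_1),\dots,Y(X_{i-1})$. It then returns a number $\hat\theta_h(Y)$ computed from $h$, $\omega$ and the $n$ observed values. We assume these maps are jointly measurable whenever $h$ runs through a measurable family with finitely many parameters. The method is \emph{linear} if
\[
\hat\theta_h(Y)=\sum_{i=1}^n W_iY(X_i),
\]
where $(X_i,W_i)_{i\le n}$ depends only on $h$ and $\omega$. It is \emph{unbiased} if $\E\hat\theta_h(Y)=\theta_h(Y)$ for all $Y\in\mY$ and $|h|\le1$.

A method has \emph{KL budget} $\rho<\infty$ if for each $Y\in\mY$ there is a probability law $\Gamma_Y$ on $\X^n$, not depending on $h$, with
\begin{equation}\label{budget}
\KL\bigl(\text{law of }(X_1,\dots,X_n)\,\big\|\,\Gamma_Y\bigr)\le\rho\qquad\text{for all }|h|\le1. \tag{KL-budget}
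\end{equation}
The reference law is arbitrary, so the condition restricts only how the scenarios respond to $h$. The following cases are typical.
\begin{enumerate}
\item[(i)] If the scenarios do not depend on $h$, then $\rho=0$, however dependent or adaptive they are.
\item[(ii)] Independent draws from laws $Q_h$ with $\KL(Q_h\|\native)\le\rho_0$ have budget $n\rho_0$. If they are generated by transforming a Latin hypercube in $[0,1]^s$, whose joint density is at most $(n^n/n!)^s\le e^{sn}$, the budget is $n(\rho_0+s)$.
\item[(iii)] If $\X$ has $N$ points, \emph{every} method has budget $n\log N$. The same holds if the scenarios are selected in any way from a pool of $N$ native draws. In both cases, take $\Gamma_Y$ to be the law of a uniform selection.
\end{enumerate}

\begin{remark}[Perturbed input laws]\label{rem:laws}
Suppose that for each law $P$ with $1/2\le dP/d\native\le2$ we have an estimator of $\E_PY$ with $n$ evaluations, and that this family has KL budget $\rho$. The law $P_h\propto(3+h)\native$ is of this kind, and
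\[
\theta_h(Y)=\Bigl(3+\int h\Bigr)\E_{P_h}Y-3\,\E_{\native}Y .
\]
Two independent runs give a method with $2n$ evaluations and budget $\rho$. Its variance is at most $25$ times, and its root mean squared error at most $7$ times, the worst value over $P$. Conversely, each $\E_PY$ equals $2\theta_h(Y)$ for some $|h|\le1$. Our results therefore hold for this family of targets, with other constants.
\end{remark}

For a measurable $r\ge0$, let $\|f\|_r^2:=\int f^2/r$, with $0/0=0$, and let $H_r$ be the Hilbert space on which this is finite. A \emph{design} is a pair $(V,q)$ in which $q$ is a probability density with respect to $\native$ and $V\subset H_q$ is a finite-dimensional subspace. It is \emph{positive} if $q>0$, so that $Q$ is equivalent to $\native$. On $H_q$, the functional $M_{V,q}$ is the squared distance to $V$, and hence a nonnegative quadratic form. Off $H_q$ it is infinite. By Cauchy--Schwarz, $\|f\|_1\le\|f\|_q$.

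We use Gaussian concentration, the Gaussian Poincar\'e inequality, Pinsker's inequality and the variational formula for relative entropy in their standard forms; see \citet{blm13}.

\subsection{Existence of a Common Design}

Let $F$ be a nonempty set of integrable functions. An \emph{$F$-vector} is a function $u:\X\to\R^J$ of the form
\begin{equation}\label{Fvector}
u=Rv,\qquad v=\bigl(\sqrt{p_1}f_1,\dots,\sqrt{p_J}f_J\bigr)^\top,
\end{equation}
where $f_j\in F$, $p$ is a probability vector, and $R$ is a symmetric matrix with $0\preceq R\preceq I$. Its \emph{mass} is $L(u):=\int|u|$. For $D>0$, we call $u$ \emph{$D$-flat} if
\begin{equation}\label{flat}
\|z^\top u\|_1\le\frac{L(u)}{\sqrt D}\,|z|\qquad\text{for all }z\in\R^J .
\end{equation}
Informally, the mass of a $D$-flat vector is spread over at least $D$ directions. We shall show that flat vectors of large mass are the only obstruction to a good design. Two lemmas are needed.

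\begin{lemma}[Splitting off the controls]\label{lem:lewis}
Let $v:\X\to\R^J$ be integrable and let $s>0$. There is a symmetric $R$ with $0\prec R\preceq I$ such that $u=Rv$ and $L=L(u)$ satisfy
\[
s\,\rank(I-R)\le L
\qquad\text{and}\qquad
\|z^\top u\|_1\le\sqrt{sL}\,|z|\quad\text{for all }z\in\R^J .
\]
\end{lemma}

\begin{proof}
Minimize $\int\sqrt{v^\top Bv}-\frac s2\log\det B$ over the convex set of symmetric matrices with $0\prec B\preceq I$. The objective is continuous and tends to infinity as $\det B\to0$, so a minimizer $B$ exists. Put
\[
R:=B^{1/2},\qquad A:=\int_{\{v\ne0\}}\frac{vv^\top}{|Rv|},\qquad C:=sB^{-1}-A .
\]
Near $B$ the derivative of the integrand is bounded by a multiple of $|v|$, so the objective has gradient $-C/2$ at $B$. Hence $\tr\bigl(C(B'-B)\bigr)\le0$ for every feasible $B'$. The choice $B'=B-\epsilon zz^\top$ gives $C\succeq0$. The choice $B'=I$ gives $\tr(C(I-B))\le0$. Both factors are positive semidefinite, so $C(I-B)=0$. Now
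\[
0\preceq\int_{\{u\neq0\}}\frac{uu^\top}{|u|}=RAR=sI-RCR\preceq sI .
\]
The ranges of $I-B$ and $I-R$ coincide and are invariant under $R$, so $RAR$ acts as $sI$ on this range. Taking traces gives $L\ge s\rank(I-R)$. Finally, Cauchy--Schwarz gives $\|z^\top u\|_1^2\le L\,z^\top RARz\le sL|z|^2$.
\end{proof}

\begin{lemma}[What $d$ controls can remove]\label{lem:trace}
Let $(V,q)$ be a design with $\dim V\le d$, and put $b=M_{V,q}$. For every measurable $r>0$ and every $w=(w_1,\dots,w_k)^\top$ with entries in $H_r$,
\begin{equation}\label{trace}
\sum_{i=1}^k b(w_i)\ \ge\ \int\frac{|w|^2}{q+r}-d\,\Bigl\|\int\frac{ww^\top}{r}\Bigr\|_{\mathrm{op}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $(e_l)$ be an orthonormal basis of $V$ in $H_{q+r}$. Since $\|\cdot\|_q\ge\|\cdot\|_{q+r}$,
\[
b(w_i)\ge\|w_i\|_{q+r}^2-\sum_l\langle w_i,e_l\rangle_{q+r}^2 .
\]
For each $l$, the sum $\sum_i\langle w_i,e_l\rangle_{q+r}^2$ is at most the largest eigenvalue of the Gram matrix $\int ww^\top/(q+r)\preceq\int ww^\top/r$. Summing over $l$ proves the claim.
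\end{proof}

Inequality~\eqref{trace} is a convex constraint on the pair $(q,b)$. It therefore survives averaging over designs, which the constraint on $\dim V$ does not.

\begin{theorem}[Existence of a common design]\label{thm:design}
Let $D,\Lambda>0$ and $\delta\in(0,1)$. Suppose that every $D$-flat $F$-vector has mass at most $\Lambda$. Then there is a positive design $(V,q)$ with
\[
\dim V\le\frac{D}{\delta^2}
\qquad\text{and}\qquad
\sup_{f\in F}M_{V,q}(f)\le\frac{\Lambda^2}{(1-\delta)^2}.
\]
\end{theorem}

\begin{proof}
Since $L^1(\native)$ is separable, there is a sequence $f_1,f_2,\dots$ in $F$ that is $L^1$-dense in $F$. Let $E_J:=\spn\{f_1,\dots,f_J\}$ and $E:=\bigcup_JE_J$, regarded as subspaces of $L^1(\native)$.

\emph{Step 1: a design that is good on average.}
Fix $J$ and a probability vector $p$ with positive entries. Define $v$ as in~\eqref{Fvector} and apply Lemma~\ref{lem:lewis} with $s=\Lambda/D$. If $L>\Lambda$, then $\sqrt{sL}<L/\sqrt D$, so $u$ is a $D$-flat $F$-vector of mass greater than $\Lambda$, which is excluded. Hence $L\le\Lambda$ and $\rank(I-R)\le L/s\le D$.

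Let $q=|u|/L$, or $q=1$ if $L=0$, and let $V$ be spanned by the entries of $(I-R)v$. The entries of $v=R^{-1}u$ lie in $H_q$, so $(V,q)$ is a design with $\dim V\le D$ and $E_J\subset H_q$. Because $v_j-u_j\in V$,
\begin{equation}\label{avg}
\sum_{j=1}^Jp_jM_{V,q}(f_j)=\sum_{j=1}^JM_{V,q}(v_j)\le\int\frac{|u|^2}{q}=L^2\le\Lambda^2 .
\end{equation}

\emph{Step 2: a mixture that is good on a finite set.}
Call $(q,b)$ \emph{admissible} on a subspace $E'$ if $q\ge0$, $\int q\le1$, $b$ is a nonnegative quadratic form on $E'$, and~\eqref{trace} holds with $d=D$ for all $k$, all $r>0$ and all $w$ with entries in $E'\cap H_r$. Admissible pairs form a convex set, because $1/(q+r)$ is convex in $q$. By Lemma~\ref{lem:trace}, the pairs $(q,M_{V,q})$ from Step~1 are admissible on $E_J$.

We claim that some admissible pair $(q_J,b_J)$ on $E_J$ has $\max_{j\le J}b_J(f_j)<\Lambda^2+1/J$. Otherwise the convex set of attainable vectors $(b(f_j))_{j\le J}$ misses the open convex set $\{z:\max_jz_j<\Lambda^2+1/J\}$. A separating hyperplane then gives a probability vector $p$ with $\sum_jp_jb(f_j)\ge\Lambda^2+1/J$ for all admissible pairs. As $b\ge0$, mixing $p$ with a small multiple of the uniform vector keeps all these sums above $\Lambda^2$. This contradicts~\eqref{avg}.

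\emph{Step 3: passage to the limit.}
Every sequence of nonnegative measurable functions has finite convex combinations $\tilde q_J\in\operatorname{conv}\{q_J,q_{J+1},\dots\}$ that converge almost surely in $[0,\infty]$ \citep[Lemma~A1.1]{ds94}. Call the limit $\bar q$. By Fatou's lemma, $\int\bar q\le1$. Let $\tilde b_J$ be the same combination of the forms $b_J,b_{J+1},\dots$, restricted to $E_J$. Then $(\tilde q_J,\tilde b_J)$ is admissible on $E_J$, and $\tilde b_J(f_j)\le\Lambda^2+1/J$ for $j\le J$.

The associated bilinear forms are bounded at each pair $(f_i,f_j)$. Along a diagonal subsequence, $\tilde b_J$ therefore converges pointwise on $E$ to a nonnegative quadratic form $b$ with
\begin{equation}\label{bbound}
b(f_j)\le\Lambda^2\qquad\text{for all }j .
\end{equation}
Inequality~\eqref{trace} passes to the limit by dominated convergence, with dominating function $|w|^2/r$. Thus $(\bar q,b)$ is admissible on $E$.

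\emph{Step 4: the form $b$ is small in few directions.}
Put $k:=\lfloor D/\delta^2\rfloor+1$, $t:=\delta/(1-\delta)$ and $c:=(1-\delta)^2$. Since $D<k\delta^2$, we have $k/(1+t)-D/t>kc$. Choose $\eta\in(0,1)$ so small that
\[
\frac{k}{(1-\eta)^{-1}+t}-\frac Dt>kc .
\]
Let $q_0$ be the probability density proportional to $1+\sum_j2^{-j}|f_j|/(1+\|f_j\|_1)$, and let $q$ be a probability density with $q\ge(1-\eta)\bar q+\eta q_0$. Then $q>0$ and $E\subset H_q$. If $w_1,\dots,w_k\in E$ are orthonormal in $H_q$, admissibility of $(\bar q,b)$ with $r=tq$ gives $\sum_ib(w_i)>kc$. Consequently,
\begin{equation}\label{index}
\text{there is no $k$-dimensional subspace of $E$ on which } b\le c\,\|\cdot\|_q^2 .
\end{equation}

\emph{Step 5: recovering the controls.}
Let $\mathcal H$ be the completion of $E$ under the Hilbert norm $(\|f\|_q^2+b(f))^{1/2}$. The inclusion of $E$ in $H_q$ extends to a contraction $\iota:\mathcal H\to H_q$. The operator $K:=\iota^*\iota$ satisfies $0\preceq K\preceq I$ and
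\[
\|f\|_q^2=\langle Kf,f\rangle,\qquad b(f)=\langle(I-K)f,f\rangle\qquad(f\in E).
\]
Let $\mathcal H_1$ be the spectral subspace of $K$ for the interval $(1/(1+c),1]$. The form $\langle((1+c)K-I)\,\cdot,\cdot\rangle$ is positive definite on $\mathcal H_1$. If $\mathcal H_1$ contained $k$ independent vectors, the matrix of this form on them would stay positive definite when they are replaced by nearby vectors of $E$. That contradicts~\eqref{index}. Hence $V:=\iota\mathcal H_1$ has dimension at most $k-1\le D/\delta^2$.

For $f\in E$, let $z$ be its component in $\mathcal H_1^\perp$. On that invariant subspace $cK\preceq I-K$, so
\[
M_{V,q}(f)\le\|\iota z\|_q^2=\langle Kz,z\rangle\le c^{-1}\langle(I-K)z,z\rangle\le c^{-1}b(f).
\]
By~\eqref{bbound}, every $f_j$ lies in $V+\mathcal B$, where $\mathcal B$ is the closed ball of radius $\Lambda/(1-\delta)$ in $H_q$. This ball is weakly compact in $H_q$, and hence in $L^1(\native)$. Therefore $V+\mathcal B$ is closed in $L^1(\native)$ and contains all of $F$.
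\end{proof}

\subsection{Domination of Linear Unbiased Methods}

It remains to show that an accurate method rules out flat vectors of large mass. Let $u$ be $D$-flat with mass $L$, and apply $\theta_h$ to vectors entrywise. For $z\in\R^J$ define
\[
h_z:=\sign(z^\top u),\qquad S(z):=\|z^\top u\|_1=z^\top\theta_{h_z}(u).
\]
Let $G$ be standard normal in $\R^J$. Then~\eqref{flat} and Fubini's theorem give
\begin{equation}\label{facts}
\sup_{|h|\le1}|\theta_h(u)|\le\frac{L}{\sqrt D},
\qquad
\mu:=\E S(G)=\sqrt{2/\pi}\;L .
\end{equation}
We shall present the method with the random reweighting $h_G$. The next lemma limits how well its scenarios can align with $G$.

\begin{lemma}[The effective budget]\label{lem:info}
Suppose that, for every $z$, the conditional law of $(X_1,\dots,X_n)$ given $G=z$ has KL divergence at most $\rho$ from a fixed law $\Gamma$. Let $\Pi$ be the orthogonal projection of $\R^J$ onto $\spn\{u(X_1),\dots,u(X_n)\}$. Then $\E|\Pi G|^2\le m$, with $m$ as in~\eqref{m}.
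\end{lemma}

\begin{proof}
The joint law of $G$ and the scenarios has divergence at most $\rho$ from $N(0,I)\otimes\Gamma$. Under this product law, and given the scenarios, $|\Pi G|^2$ is chi-squared with at most $n$ degrees of freedom. For $\lambda\in(0,1)$, the variational formula gives
\[
\frac\lambda2\,\E|\Pi G|^2\le\rho+\frac n2\log\frac1{1-\lambda}\le\rho+\frac{n\lambda}{2(1-\lambda)} .
\]
Thus $\E|\Pi G|^2\le2\rho/\lambda+n/(1-\lambda)$. The infimum of the right side over $\lambda$ is $m$.
\end{proof}

\begin{theorem}[CVLR matches every linear unbiased method]\label{thm:main}
Consider a method that is linear and unbiased on $\mY$, uses $n$ evaluations, and has KL budget $\rho$. Define $\sigma$ and $m$ by~\eqref{sigma} and~\eqref{m}. For every $\delta\in(0,1)$ there is a positive design $(V,q)$ such that
\[
\dim V\le\frac{\pi m}{2\delta^3}
\qquad\text{and}\qquad
M_{V,q}(Y)\le\frac{\pi m}{2(1-\delta)^3}\,\sigma^2(Y)\quad\text{for all }Y\in\mY .
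\]
In particular, $\delta=1/2$ gives $\dim V\le4\pi m$ and $M_{V,q}\le4\pi m\,\sigma^2$.
\end{theorem}

\begin{proof}
Let $F:=\{Y\in\mY:\sigma(Y)\le1\}$ and $D:=\pi m/(2\delta)$. Let $u=Rv$ be a $D$-flat $F$-vector of mass $L$. For each $h$, the random vector $\hat\theta_h(u):=\sum_iW_iu(X_i)$ has mean $\theta_h(u)$. Since $R$ is a contraction,
\[
\E\bigl|\hat\theta_h(u)-\theta_h(u)\bigr|^2\le\sum_jp_j\var\bigl(\hat\theta_h(f_j)\bigr)\le1 .
\]
Together with~\eqref{facts}, this gives $\E|\hat\theta_h(u)|^2\le1+L^2/D$.

Now run the method with $h=h_G$, where $G$ is independent of the seed, and put $U:=\hat\theta_{h_G}(u)$. Unbiasedness gives $\E[G^\top U]=\E S(G)=\mu$. On the other hand, $U$ lies in the range of $\Pi$, whatever the weights are. By Cauchy--Schwarz and Lemma~\ref{lem:info},
\[
\frac2\pi L^2=\bigl(\E[(\Pi G)^\top U]\bigr)^2\le\E|\Pi G|^2\;\E|U|^2\le m\Bigl(1+\frac{L^2}{D}\Bigr).
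\]
By the choice of $D$, this reads $L^2\le\pi m/2+\delta L^2$. Theorem~\ref{thm:design} therefore applies with $\Lambda^2=\pi m/(2(1-\delta))$. It gives a positive design of the stated dimension with $M_{V,q}\le\pi m/(2(1-\delta)^3)$ on $F$.

If $\sigma(Y)<\infty$, apply this bound to $Y/t$ with $t>\sigma(Y)$ and let $t\downarrow\sigma(Y)$. If $\sigma(Y)=\infty$, there is nothing to prove.
\end{proof}

\subsection{Sharpness}

At least $n$ controls may be needed in Theorem~\ref{thm:main}, since on a space with $n$ atoms a method can be exact for every output. The variance bound cannot be substantially improved either, however many controls are allowed.

\begin{proposition}[The constant and the budget are sharp]\label{prop:sharp}
Fix $n\ge1$, $\rho\ge0$, $d\ge0$ and $\epsilon\in(0,1)$. There are $\native$, $\mY$ and a linear unbiased method with $n$ evaluations and KL budget $\rho$ such that every design with $\dim V\le d$ satisfies
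\[
M_{V,q}(Y)>(1-\epsilon)\,\frac\pi2\,\max\{n,2\rho\}\,\sigma^2(Y)\qquad\text{for some }Y\in\mY .
\]
\end{proposition}

\begin{proof}
Let $\native=N(0,I)$ on $\R^k$, let $\mY$ be the linear functions, and let $Y_j(x)=x_j$. Apply Lemma~\ref{lem:trace} with $w(x)=x$ and $r\equiv\epsilon$. By Cauchy--Schwarz and the Poincar\'e inequality,
\[
\sum_{j=1}^kM_{V,q}(Y_j)\ge\frac{(\int|x|)^2}{1+\epsilon}-\frac d\epsilon\ge\frac{k-1}{1+\epsilon}-\frac d\epsilon .
\]
For $k$ large, every design with $\dim V\le d$ thus has $M_{V,q}(Y_j)>1-\epsilon$ for some $j$.

It remains to find a method with $\sigma^2(Y_j)\le2/(\pi\max\{n,2\rho\})$ for all $j$. Put $a_h:=\int h(x)x\,\native(dx)$. Then $\theta_h(Y)=Y(a_h)$ for $Y\in\mY$, and $|a_h|\le\int|x_1|=\sqrt{2/\pi}$.

If $n\ge2\rho$, draw the $X_i$ independently and uniformly from $\{-1,1\}^k$ and set $W_i=a_h^\top X_i/n$. This method is unbiased, has budget zero, and has variance at most $|a_h|^2/n$ at each $Y_j$.

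If $n<2\rho$, put $\tau=\sqrt{2\rho/n}$, draw the $X_i$ independently from $N(\tau a_h/|a_h|,I)$, and set $W_i=|a_h|/(n\tau)$. When $a_h=0$, use native draws and zero weights. This method is unbiased, has divergence at most $n\tau^2/2=\rho$ from $\native^{\otimes n}$, and has variance $|a_h|^2/(2\rho)$ at each $Y_j$.
\end{proof}

We always have $m/4\le\max\{n,2\rho\}\le m$. The upper bound is an equality at $\rho=0$ and is asymptotically exact as $\rho/n\to\infty$. Without any KL budget, a single evaluation at $a_h$ is exact in this example, so some such restriction is necessary. The antithetic example of Section~\ref{sec:intro} shows that the supremum over $h$ is necessary too.

\begin{remark}[Linearity is necessary]\label{rem:nonlinear}
Let $\native$ be uniform on $[0,1]$, split into $k$ equal strata, let $\mY$ be the bounded measurable functions, and let $n=2k$. Evaluate $Y$ once in each stratum. If exactly one stratum $A$ gives a nonzero value, take $k$ importance samples from the density $\frac12+\frac k2\mathbf 1_A$. Otherwise take $k$ native samples. Averaging only the second-stage samples gives an unbiased method with $\rho=0$. It has $\sigma^2(Y)\le2/k^3$ whenever $|Y|$ is the indicator of a stratum.

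For any positive design, some stratum $A$ has $Q(A)\le1/k$, so that $\int_A1/q\ge1/k$. If this integral is infinite, so is $M_{V,q}(\mathbf 1_A)$. Otherwise the Rademacher functions on $A$ tend weakly to zero in $H_q$, and $M_{V,q}$ tends to $\int_A1/q$ along them. Hence $\sup_YM_{V,q}(Y)/(n\sigma^2(Y))\ge n/8$. Adaptive methods can therefore be compared with a fixed design only in a weaker sense, such as the minimax sense of Section~\ref{sec:minimax}.
\end{remark}

\section{A Two-Stage CVLR Algorithm}\label{sec:two}

\subsection{Implementation}

The quantity $M_{V,q}(Y)$ presumes optimal coefficients. To fit them we use the following case of \citet[Theorem~1.1, inequality~(2)]{cd24}. Let $Q$ be a probability measure and let $V'\subset L^2(Q)$ have dimension between $2$ and $d$. There are $4d$ random points and weights, whose law depends only on $V'$ and $Q$, such that the weighted least-squares fit $\tilde f\in V'$ satisfies
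\begin{equation}\label{cd}
\E\|f-\tilde f\|_{L^2(Q)}^2\le5\min_{g\in V'}\|f-g\|_{L^2(Q)}^2\qquad\text{for all }f\in L^2(Q).
\end{equation}

Let $(V,q)$ be a positive design with $\dim V\le d$, where $d\ge2$ is an integer. We may enlarge $V$ so that its dimension is at least two, unless $\native$ is a point mass, in which case one evaluation is exact.

\begin{tcolorbox}[enhanced,colback=white,colframe=black,boxrule=0.6pt,arc=0pt,outer arc=0pt,
attach boxed title to top left={xshift=3mm,yshift=-2mm},
boxed title style={colback=white,colframe=white,boxrule=0pt},
title={Two-Stage CVLR},fonttitle=\bfseries,coltitle=black]
\begin{enumerate}
\item[(a)] \emph{Pilot.} Using $4d$ evaluations, fit $f=Y/q$ in $V'=\{g/q:g\in V\}$ as in~\eqref{cd}. Set $\hat g:=q\tilde f\in V$.
\item[(b)] \emph{Production.} Draw $X_1,\dots,X_N$ from $Q$, independently of each other and of the pilot, and return
\[
\hat\theta^{\mathrm{cvlr}}_h(Y):=\theta_h(\hat g)+\frac1N\sum_{i=1}^N\frac{h(X_i)\bigl(Y(X_i)-\hat g(X_i)\bigr)}{q(X_i)} .
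\]
\end{enumerate}
\end{tcolorbox}

This method is linear, and its scenarios depend on neither $h$ nor $Y$. Given the pilot, it has mean $\theta_h(Y)$ and variance at most $\|Y-\hat g\|_q^2/N$. The map $Y\mapsto Y/q$ is an isometry of $H_q$ onto $L^2(Q)$. By~\eqref{cd}, the method is therefore unbiased on $H_q$, with
\begin{equation}\label{twostage}
\sup_{|h|\le1}\var\bigl(\hat\theta^{\mathrm{cvlr}}_h(Y)\bigr)\le\frac{5\,M_{V,q}(Y)}{N}.
\end{equation}

\begin{corollary}[Domination with fitted coefficients]\label{cor:two}
For every method as in Theorem~\ref{thm:main}, there is a two-stage CVLR estimator with at most $115m$ evaluations that is unbiased and has variance at most $\sigma^2(Y)$, for every $|h|\le1$ and every $Y\in\mY$ with $\sigma(Y)<\infty$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main} with $\delta=1/2$, and~\eqref{twostage} with $d=\lfloor4\pi m\rfloor$ and $N=\lceil20\pi m\rceil$. The number of evaluations is at most $36\pi m+1\le115m$.
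\end{proof}

\subsection{Minimax Optimality among Adaptive Methods}\label{sec:minimax}

Now let $\mY$ carry a norm $\|\cdot\|$ with closed unit ball $F$. The norm has (Gaussian) \emph{type 2} with constant $T$ if
\begin{equation}\label{type}
\E\Bigl\|\sum_{j=1}^JG_jf_j\Bigr\|^2\le T^2\sum_{j=1}^J\|f_j\|^2\qquad\text{for all }J\text{ and }f_1,\dots,f_J\in\mY,
\end{equation}
where the $G_j$ are independent standard normals. Hilbert norms have $T=1$. Subspaces of $L^p$ spaces with $2\le p<\infty$ have $T\le\sqrt p$. These include Sobolev spaces with isotropic, mixed or weighted derivatives in $L^p$.

The \emph{worst-case error} of a method and the \emph{Kolmogorov widths} of $F$ are
\[
e:=\sup_{Y\in F}\,\sup_{|h|\le1}\Bigl(\E\bigl|\hat\theta_h(Y)-\theta_h(Y)\bigr|^2\Bigr)^{1/2},
\qquad
\kappa_d:=\inf_{\substack{V\subset L^1(\native)\\ \dim V\le d}}\ \sup_{Y\in F}\ \inf_{g\in V}\|Y-g\|_1 .
\]
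The width has a direct meaning for CVLR. By Cauchy--Schwarz, $\|Y-g\|_1^2$ is the infimum of $\|Y-g\|_q^2$ over densities $q$. Thus $\kappa_d^2$ is the best worst-case second moment with $d$ controls when both the coefficients and the density are tuned to each $Y$ at no cost. The next theorem shows that this idealized value governs all methods, and that one fixed density attains it up to constants.

\begin{theorem}[Minimax optimality of CVLR]\label{thm:minimax}
Suppose that the norm of $\mY$ has type~2 with constant $T$.
\begin{enumerate}
\item[(a)] Every method with $n$ evaluations and KL budget $\rho$, possibly adaptive, nonlinear and biased, has
\[
e\ \ge\ \frac{\kappa_{\lfloor4000m\rfloor}}{240\,T\sqrt m},\qquad m=\bigl(\sqrt n+\sqrt{2\rho}\bigr)^2 .
\]
\item[(b)] For every integer $d\ge1$ with $\kappa_d<\infty$, there is a positive design with $\dim V\le200d$ and $\sup_{Y\in F}M_{V,q}(Y)\le(22T\kappa_d)^2$. A two-stage CVLR estimator based on it uses $1000d$ evaluations, is unbiased, has KL budget zero, and satisfies
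\[
e\ \le\ \frac{4\,T\kappa_d}{\sqrt d}.
\]
\end{enumerate}
In particular, if the widths are finite and $\kappa_d=O(\kappa_{2d})$, then the minimax error among methods with $\rho=O(n)$ is of exact order $\kappa_n/\sqrt n$.
\end{theorem}

\begin{proof}
In both parts we bound the mass of flat vectors and apply Theorem~\ref{thm:design}. Let $u=Rv$ be a $D$-flat $F$-vector of mass $L>0$, and let $h_z$, $S$ and $\mu$ be as in~\eqref{facts}. Let $G$ and $Z$ be independent standard normal vectors in $\R^J$. The vector $RG+(I-R^2)^{1/2}Z$ is standard normal, and its conditional mean given $G$ is $RG$. Jensen's inequality and~\eqref{type} therefore give
\begin{equation}\label{normbound}
\E\|G^\top u\|^2\le\E\|G^\top v\|^2\le T^2 .
\end{equation}

\emph{Part (a).}
We may assume $e<\infty$. Fix $e'>e$, and take $D=1000m$ and $a=m^{-1/2}\le1$. For $t\in\{0,a\}$, let $\PP_t$ denote the experiment in which $\xi=Z+tG$ and the method is run, with an independent seed $\omega$, on
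\[
h=h_G,\qquad Y=\frac{\xi^\top u}{10T}.
\]
Let $\mathcal T$ be the $\sigma$-field generated by $G$, $\omega$ and the $n$ observed values. We show that $\mathcal T$ carries too little information to identify $t$, while an accurate estimate of $\theta_h(Y)$ would identify it.

Let $\Pi$ be as in Lemma~\ref{lem:info}. Under $\PP_0$, the vector $\xi$ is independent of $(G,\omega)$. Conditioning on $\xi$ fixes $Y$, so that lemma applies with reference law $\Gamma_Y$ and gives $\E_0|\Pi G|^2\le m$.

Each evaluation reveals one linear functional of $\xi$, chosen on the basis of what is already known. By induction on the evaluations, $\Pi$ and $\Pi\xi$ are $\mathcal T$-measurable, and under $\PP_0$ the conditional law of $\xi$ given $\mathcal T$ is $N(\Pi\xi,I-\Pi)$. The likelihood ratio of $\PP_a$ to $\PP_0$ for $(G,\omega,\xi)$ is $\exp(aG^\top\xi-a^2|G|^2/2)$. Taking its conditional expectation gives
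\[
\frac{d\PP_a|_{\mathcal T}}{d\PP_0|_{\mathcal T}}=\exp\Bigl(aG^\top\Pi\xi-\frac{a^2}2|\Pi G|^2\Bigr).
\]
Moreover, $\E_0[G^\top\Pi\xi]=\E_0[G^\top\xi]=0$. Hence
\[
\KL\bigl(\PP_0|_{\mathcal T}\,\big\|\,\PP_a|_{\mathcal T}\bigr)=\frac{a^2}2\,\E_0|\Pi G|^2\le\frac12 .
\]
By Pinsker's inequality, the two error probabilities of any $\mathcal T$-measurable test sum to at least $1/2$.

Consider the test that declares $t=a$ when $10T\hat\theta_h(Y)>a\mu/2$. Put
\[
\Theta:=10T\,\theta_h(Y)=t\,S(G)+Z^\top\theta_{h_G}(u).
\]
The two terms are uncorrelated. By~\eqref{flat}, $S$ is Lipschitz with constant $L/\sqrt D$. The Poincar\'e inequality and~\eqref{facts} then show that $\Theta$ has mean $t\mu$ and variance at most $2L^2/D$. Under either $\PP_t$, the test can err only on one of three events.
\begin{enumerate}
\item[(i)] $Y\notin F$. Since $\xi\sim N(0,(1+t^2)I)$, this has probability at most $2/100$ by~\eqref{normbound} and Markov's inequality.
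\item[(ii)] $|\Theta-t\mu|\ge a\mu/4$. By Chebyshev's inequality, this has probability at most $32L^2/(Da^2\mu^2)=16\pi/1000<0.051$.
\item[(iii)] $Y\in F$ and $|10T\hat\theta_h(Y)-\Theta|\ge a\mu/4$. Conditioning on $(G,\xi)$ shows that this has probability at most $(40Te'/(a\mu))^2$.
\end{enumerate}
It follows that $(40Te'/(a\mu))^2\ge1/4-0.071=0.179$, and so
\[
L=\sqrt{\pi/2}\;\mu\le120\,Te'\sqrt m .
\]
Theorem~\ref{thm:design} with $\delta=1/2$ gives a design with $\dim V\le4000m$ and $M_{V,q}\le(240Te'\sqrt m)^2$ on $F$. Since $\|\cdot\|_1\le\|\cdot\|_q$, we obtain $\kappa_{\lfloor4000m\rfloor}\le240Te'\sqrt m$. Now let $e'\downarrow e$.

\emph{Part (b).}
Take $D=50d$. Fix $\kappa>\kappa_d$ and a subspace $V_0\subset L^1(\native)$ of dimension at most $d$ such that $\inf_{g\in V_0}\|f-g\|_1\le\kappa\|f\|$ for all $f\in\mY$. Put $\zeta:=G^\top u$. By~\eqref{normbound},
\begin{equation}\label{upper}
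\E\inf_{g\in V_0}\|\zeta-g\|_1\le T\kappa .
\end{equation}

We next bound the same expectation from below. By comparison of volumes, the set $\{g\in V_0:\|g\|_1\le2\mu\}$ has a $\mu/4$-net with at most $17^d$ points. For each fixed $g$, symmetry of $\zeta$ and the triangle inequality give $\E\|\zeta-g\|_1\ge\E\|\zeta\|_1=\mu$. Also, $\|\zeta-g\|_1$ is a Lipschitz function of $G$ with constant $L/\sqrt D$. Gaussian concentration shows that each of the events
\[
\{\|\zeta-g\|_1\le\mu/2\}\qquad\text{and}\qquad\{\|\zeta\|_1\ge3\mu/2\}
\]
has probability at most $\exp(-D/(4\pi))\le53^{-d}$. Since $(17^d+1)53^{-d}<1/2$, with probability at least $1/2$ the second event fails and the first fails for every $g$ in the net.

In that case $\inf_{g\in V_0}\|\zeta-g\|_1\ge\mu/4$. Indeed, a closer $g$ would have $\|g\|_1\le2\mu$, and its nearest net point would lie within $\mu/2$ of $\zeta$. Comparison with~\eqref{upper} gives $\mu/8\le T\kappa$. Letting $\kappa\downarrow\kappa_d$, we conclude that
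\begin{equation}\label{flatwidth}
L(u)\le11\,T\kappa_d\qquad\text{for every $50d$-flat $F$-vector }u .
\end{equation}

If $\kappa_d>0$, Theorem~\ref{thm:design} with $\delta=1/2$ gives the stated design. If $\kappa_d=0$, then $\mY$ has dimension at most $d$ in $L^1(\native)$. We then take $V=\mY$ and $q\propto1+\sum_j|g_j|$ for a basis $(g_j)$. Finally, use $800d$ pilot evaluations and $N=200d$ production evaluations. By~\eqref{twostage}, $e^2\le5(22T\kappa_d)^2/(200d)\le16T^2\kappa_d^2/d$.

The last assertion follows from (a) with $m=O(n)$ and from (b) with $d=\lfloor n/1000\rfloor$.
\end{proof}

\section{Illustration}\label{sec:ill}

In the experiments of \citet{hp26}, CVLR sometimes improves only slightly on the better of its two components, and sometimes improves considerably. Theorem~\ref{thm:minimax} gives a minimax counterpart of this observation. Pure CV is governed by widths in $L^2(\native)$, and CVLR by widths in $L^1(\native)$. The two may or may not have the same order.

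\subsection{Kernels with Bounded Eigenfunctions}

Let $\mY$ be an RKHS with orthonormal basis $(\sqrt{\lambda_j}\varphi_j)_{j\ge1}$. Assume that $\lambda_1\ge\lambda_2\ge\dots>0$, that the $\varphi_j$ are orthonormal in $L^2(\native)$, and that $|\varphi_j|\le B$. Projection on the first $d$ eigenfunctions gives $\kappa_d\le\sqrt{\lambda_{d+1}}$.

For a lower bound, let $J=\lceil50B^2d\rceil$ and $u=\sqrt{\lambda_J/J}\,(\varphi_1,\dots,\varphi_J)^\top$, which is an $F$-vector. We have $\int|u|^2=\lambda_J$ and $|u|\le B\sqrt{\lambda_J}$, so $L(u)\ge\sqrt{\lambda_J}/B$. Also $\|z^\top u\|_1\le\sqrt{\lambda_J/J}\,|z|$, so $u$ is $50d$-flat. By~\eqref{flatwidth},
\[
\frac{\sqrt{\lambda_{\lceil50B^2d\rceil}}}{11B}\le\kappa_d\le\sqrt{\lambda_{d+1}} .
\]
If $\lambda_j=O(\lambda_{2j})$, the minimax error with $\rho=O(n)$ is therefore of order $\sqrt{\lambda_n/n}$. By~\eqref{twostage} it is attained with $q\equiv1$, so a change of measure can improve only the constant.

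An example is the periodic Sobolev space on $[0,1]^s$ with square-integrable mixed derivatives of integer order $r\ge1$, under the uniform law. Here $\sqrt{\lambda_j}\asymp j^{-r}(\log j)^{r(s-1)}$; see \citet{kri19}. The minimax error with $\rho=O(n)$ is thus of exact order
\[
n^{-r-1/2}(\log n)^{r(s-1)} .
\]
For the single target $h\equiv1$, the randomized Frolov rule achieves $n^{-r-1/2}$ \citep{ull17}. For $s\ge2$, no method with $\rho=O(n)$ can keep this logarithmic advantage over control variates across all input laws within a factor two of the uniform law.

\subsection{Large Outputs in Unlikely Scenarios}

Fix $0<t<r$. Let $\X=\{1,2,\dots\}$, let $\native\{j\}=p_j\propto j^{-1-2t}$, and let
\[
\|Y\|^2=\sum_{j\ge1}j^{2r+1}p_j^2\,Y(j)^2 .
\]
Taking the indicators of the first $d$ scenarios as controls, Cauchy--Schwarz gives $\kappa_d\le(\sum_{j>d}j^{-2r-1})^{1/2}=O(d^{-r})$. By Theorem~\ref{thm:minimax}(b), two-stage CVLR has worst-case error $O(n^{-r-1/2})$.

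Neither component achieves this rate alone, even for $h\equiv1$. In $L^2(\native)$, the unit ball is an ellipsoid with semi-axes $(j^{2r+1}p_j)^{-1/2}\asymp j^{t-r}$. Pure CV with $n$ independent native replications, any $O(n)$ fixed controls and optimal coefficients therefore has worst-case error of order at least $n^{t-r-1/2}$. Pure LR with $n$ independent replications has variance at least $\|Y\|_1^2/n$ for any output of mean zero, whatever density is used. Its worst-case error is thus of order at least $n^{-1/2}$. In this example the combination improves on the better of its two parts by a factor of order at least $n^{t}$.

\begin{thebibliography}{99}

\bibitem[Aronow and Lopatto(2026)]{al26}
P.~M. Aronow and P.~Lopatto.
Minimax unbiased estimation for finite populations with bounded outcomes.
arXiv:2605.20572, 2026.

\bibitem[Bach(2017)]{bac17}
F.~Bach.
On the equivalence between kernel quadrature rules and random feature expansions.
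\emph{Journal of Machine Learning Research}, 18(21):1--38, 2017.

\bibitem[Bakhvalov(1959)]{bak59}
N.~S. Bakhvalov.
On the approximate calculation of multiple integrals (in Russian).
\emph{Vestnik MGU, Ser. Mat. Mekh. Astron. Fiz. Khim.}, 4:3--18, 1959.

\bibitem[Beh and Morio(2026)]{bm26}
J.~Beh and J.~Morio.
Optimal importance sampling densities for estimating several expectations at once.
arXiv:2611.20831, 2026.

\bibitem[Belhadji et~al.(2020)]{bbc20}
A.~Belhadji, R.~Bardenet, and P.~Chainais.
Kernel interpolation with continuous volume sampling.
In \emph{Proceedings of the 37th International Conference on Machine Learning}, 2020.

\bibitem[Boucheron et~al.(2013)]{blm13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem[Chkifa and Dolbeault(2024)]{cd24}
A.~Chkifa and M.~Dolbeault.
Randomized least-squares with minimal oversampling and interpolation in general spaces.
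\emph{SIAM Journal on Numerical Analysis}, 62, 2024. arXiv:2306.07435.

\bibitem[Delbaen and Schachermayer(1994)]{ds94}
F.~Delbaen and W.~Schachermayer.
A general version of the fundamental theorem of asset pricing.
\emph{Mathematische Annalen}, 300:463--520, 1994.

\bibitem[Godambe and Joshi(1965)]{gj65}
V.~P. Godambe and V.~M. Joshi.
Admissibility and Bayes estimation in sampling finite populations.~I.
\emph{Annals of Mathematical Statistics}, 36:1707--1722, 1965.

\bibitem[He and Owen(2014)]{ho14}
H.~Y. He and A.~B. Owen.
Optimal mixture weights in multiple importance sampling.
arXiv:1411.3954, 2014.

\bibitem[Heinrich(1992)]{hei92}
S.~Heinrich.
Lower bounds for the complexity of Monte Carlo function approximation.
\emph{Journal of Complexity}, 8:277--300, 1992.

\bibitem[Heinrich(2024)]{hei24}
S.~Heinrich.
Randomized complexity of mean computation and the adaption problem.
arXiv:2401.14100, 2024.

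\bibitem[Henderson and Pasupathy(2026)]{hp26}
S.~G. Henderson and R.~Pasupathy.
Combining control variates and likelihood ratios for variance reduction in simulation.
arXiv:2611.40226, 2026.

\bibitem[Hinrichs(2010)]{hin10}
A.~Hinrichs.
Optimal importance sampling for the approximation of integrals.
\emph{Journal of Complexity}, 26:125--134, 2010.

\bibitem[Krieg(2019)]{kri19}
D.~Krieg.
Optimal Monte Carlo methods for $L^2$-approximation.
\emph{Constructive Approximation}, 49:385--403, 2019.

\bibitem[Krieg et~al.(2024)]{knu24}
D.~Krieg, E.~Novak, and M.~Ullrich.
On the power of adaption and randomization.
arXiv:2406.07108, 2024.

\bibitem[Lewis(1978)]{lew78}
D.~R. Lewis.
Finite dimensional subspaces of $L_p$.
\emph{Studia Mathematica}, 63:207--212, 1978.

\bibitem[Maurey(1974)]{mau74}
B.~Maurey.
Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$.
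\emph{Ast\'erisque}, 11, 1974.

\bibitem[Novak(2016)]{nov16}
E.~Novak.
Some results on the complexity of numerical integration.
In \emph{Monte Carlo and Quasi-Monte Carlo Methods}. Springer, 2016. arXiv:1409.6714.

\bibitem[Novak and Wo\'zniakowski(2011)]{nw11}
E.~Novak and H.~Wo\'zniakowski.
Lower bounds on the complexity for linear functionals in the randomized setting.
\emph{Journal of Complexity}, 27:1--22, 2011.

\bibitem[Owen and Zhou(2000)]{oz00}
A.~Owen and Y.~Zhou.
Safe and effective importance sampling.
\emph{Journal of the American Statistical Association}, 95:135--143, 2000.

\bibitem[Pisier(2012)]{pis12}
G.~Pisier.
Grothendieck's theorem, past and present.
\emph{Bulletin of the American Mathematical Society}, 49:237--323, 2012.

\bibitem[Russo and Zou(2016)]{rz16}
D.~Russo and J.~Zou.
Controlling bias in adaptive data analysis using information theory.
In \emph{Proceedings of the 19th International Conference on Artificial Intelligence and Statistics}, 2016.

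\bibitem[Ullrich(2017)]{ull17}
M.~Ullrich.
A Monte Carlo method for integration of multivariate smooth functions.
\emph{SIAM Journal on Numerical Analysis}, 55:1188--1200, 2017.

\bibitem[Ullrich(2026)]{ull26}
M.~Ullrich.
Discrepancy and numerical integration for the worst measure.
arXiv:2611.37951, 2026.

\end{thebibliography}
\end{document}
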